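# A CONVERGENCE CRITERION FOR COMPOSITE VISCOSITY APPROXIMATION METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider viscosity schemes without memory in which every step applies one finite pattern of compositions and convex combinations, with variable weights, to nonexpansive mappings having a common fixed point. The viscosity coefficients tend to zero and are not summable. The total weight of each branch either dominates them or is at most of their order. We show that strong convergence to the viscosity solution for all data requires two conditions: a finite graph folds to a point, and the coefficients do not resonate with a group of plane rotations determined by that graph. These conditions are also sufficient if the group is finite, or the weights have bounded variation, or the viscosity coefficients are comparable with a monotone sequence. In particular, we characterize the coefficients for which Halpern's iteration always converges to the nearest fixed point in Hilbert space. We also remove all variation hypotheses from the main theorems of Ceng, Petruşel and Yao.

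*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25, 47A35, 49J40.

*Key words and phrases.* Viscosity approximation, Halpern iteration, common fixed point, graph folding, resonance, equilibrium problem.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, the metric projection onto a closed convex set $D$ is $P_D$, and $f:C\to C$ is a contraction with constant $\rho<1$. For a nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)\ne\emptyset$, Moudafi's viscosity method [12] reads

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n,\qquad \alpha_n\in[0,1).\tag{1.1}$$

For constant $f$ it is the iteration of Halpern [8]. The usual hypotheses are

- (H1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (H2) $\sum_n|\alpha_n-\alpha_{n-1}|<\infty$ or $|\alpha_n-\alpha_{n-1}|=o(\alpha_n)$.

**Theorem 1.1** (Wittmann [19], Xu [20]). *Under (H1) and (H2), the sequence (1.1) converges strongly to the fixed point of $P_{\mathrm{Fix}(T)}f$.*

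Halpern observed that (H1) is necessary. The question of which coefficients work goes back to him and to Reich [14]. Suzuki [18] narrowed the gap between the necessary and the sufficient conditions without closing it. If $T$ is replaced by a strict convex combination of $T$ and the identity, then (H1) alone suffices [6, 16].

Many longer schemes have been built on (1.1). Let $S_1,\dots,S_N$ be further nonexpansive mappings. Let $J_r$ be the resolvent of an equilibrium problem with solution set $\mathrm{EP}(F,h)$, and put

$$\begin{cases}u_n=J_{r_n}x_n,\qquad y_{n,0}=u_n,\\ y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N.\end{cases}\tag{1.2}$$

Marino, Muglia and Yao [11] complete the step by

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ty_{n,N}.\tag{1.3}$$

Ceng, Petruşel and Yao [5] add a $\nu$-inverse strongly monotone mapping $A:C\to H$ and a second step taken from Jung [9]. With $Q_\lambda=P_C(\mathrm{Id}-\lambda A)$, their scheme is (1.2) followed by

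$$\begin{cases}y_n=\alpha_nf(y_{n,N})+(1-\alpha_n)TQ_{\lambda_n}y_{n,N},\\ x_{n+1}=(1-\beta_n)y_n+\beta_nTQ_{\lambda_n}y_n.\end{cases}\tag{1.4}$$

**Theorem 1.2** ([5, Theorem 3.12]). *Let $F,h$ satisfy the hypotheses of [5, Lemma 2.3], and let $\Omega=\mathrm{Fix}(T)\cap\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{EP}(F,h)\cap\mathrm{VI}(C,A)\neq\emptyset$. Suppose that $\inf r_n>0$, that $\lambda_n$ stays in a compact subset of $(0,2\nu)$, and that $\beta_n,\beta_{n,i}$ stay in a compact subset of $(0,1)$. Assume (H1) and (H2), and that the increments of each of $\beta_{n,i},r_n,\beta_n,\lambda_n$ are absolutely summable or $o(\alpha_n)$. Then $x_n,y_n,u_n$ converge strongly to the fixed point of $P_\Omega f$.*

The last four assumptions are called (H3)–(H6) in [5]. A second theorem there lets some $\beta_{n,i}$ vanish, under stronger variation conditions (H7) and (H8). Weaker parameter conditions are known for strongly nonexpansive sequences [1]. They have recently been studied for $W$-mappings [21] and for vanishing resolvent parameters [22].

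These results treat one form of scheme at a time. Here we ask which composite schemes converge for all data, and which variation hypotheses they really need. We describe a scheme by a finite labelled graph and assume (H1). We also assume that the total weight of each edge either dominates the viscosity coefficients or is $O(\alpha_n)$. Theorem 3.7 shows that convergence can fail for two reasons:

- the graph of the dominant edges does not fold to a point;
- $\{\alpha_n\}$ resonates with a rotation in a closed subgroup $G$ of the circle, determined by that graph.

If $G$ is finite, there is no other obstruction. If $G$ is the whole circle, we prove the same under either of two mild conditions, (A) and (B) below. Condition (B) is automatic for (1.1), so that case is settled completely. The group is trivial for (1.4) and is the whole circle for (1.3), which explains what Jung's step contributes.

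We use several known ideas. Folding is the forward version of the operation of Stallings [15], also known as congruence closure [13]. The use of strict convexity at a convex combination goes back to Bruck [3]. The averaging argument is Baillon's [2], and asymptotically isometric behavior of orbits was studied by Bruck [4]. The reduction to constant $f$ is Suzuki's [17]. Our nonresonance condition has the form of the noise condition of Kushner and Clark [10]. Failure caused by oscillating coefficients appears in [18] and, in continuous time, in [7]. The main new step is Lemma 3.6, which traps the nonlinear iterates between two sequences that have a spectral bound.

## 2. Preliminaries

We write $\mathbb T$ for the unit circle in $\mathbb C$ and $\rightharpoonup$ for weak convergence. We use two classical theorems. By Kirszbraun's theorem, a nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping of $H$. By Herglotz's theorem, a positive semidefinite sequence on $\mathbb Z$ has the form $t\mapsto\int_{\mathbb T}\zeta^t\,d\sigma(\zeta)$ for a finite positive measure $\sigma$.

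Assume (H1). A *window* is a finite interval $I\subset\mathbb N$ with $\alpha(I):=\sum_{k\in I}\alpha_k\le1$. The notation $I\to\infty$ means that $I$ ranges over windows and $\min I\to\infty$.

A bounded sequence $\{b_n\}$ of numbers or vectors, defined for large $n$, is *negligible* if

$$\lim_{I\to\infty}\sum_{k\in I}\alpha_k\|b_{k+t}\|=0\qquad\text{for every }t\in\mathbb Z.$$

Null sequences are negligible. Since $\alpha_n\to0$, so is any sequence for which $\sum_{k\in I}\|b_k\|$ is bounded over all windows. We write $b_n\simeq b_n'$ if $b_n-b_n'$ is negligible. This equivalence relation is preserved by shifts of the index and by nonexpansive mappings.

**Lemma 2.1.** *Let $0<c\le1$, and let $s_n\ge0$ be bounded, with $s_{n+1}\le(1-c\alpha_n)s_n+\alpha_nb_n$. If $\limsup_{I\to\infty}\sum_{k\in I}\alpha_kb_k\le0$, then $s_n\to0$.*

*Proof.* For large $n$, choose a window $[a,n-1]$ of mass at least $1/2$. Then $a\to\infty$ with $n$, and

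$$s_n\le e^{-c/2}s_a+\sum_{k=a}^{n-1}\theta_k\alpha_kb_k,\qquad\theta_k=\prod_{k<l<n}(1-c\alpha_l).$$

The $\theta_k$ increase to $\theta_{n-1}=1$. So the last sum is a convex combination of the sums $\sum_{l=k}^{n-1}\alpha_lb_l$ with $a\le k<n$. Hence $\limsup s_n\le e^{-1/2}\limsup s_n$. □

A *diagram* $\Gamma$ is a finite acyclic directed multigraph with two distinct vertices $\mathrm{in}$ and $\mathrm{out}$. Every vertex and edge must lie on a directed path from $\mathrm{in}$ to $\mathrm{out}$, and we call such paths *routes*. An edge $e$ goes from $e^-$ to $e^+$ and has a label $\ell(e)\in\{0,\dots,N\}$.

**Definition 2.2.** The *folding* of $\Gamma$ is the smallest equivalence relation $\sim$ on its vertices such that

1. $\mathrm{in}\sim\mathrm{out}$;
2. $e^-\sim e^+$ whenever $\ell(e)=0$;
3. $e_1^+\sim e_2^+$ whenever $\ell(e_1)=\ell(e_2)$ and $e_1^-\sim e_2^-$.

The diagram is *complete* if $\sim$ has one class and each of the labels $1,\dots,N$ occurs.

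The *resonance group* $G(\Gamma)$ consists of those $\zeta\in\mathbb T$ for which there exist $\omega_1,\dots,\omega_N\in\mathbb T$ such that, with $\omega_0=1$, the product of the $\omega_{\ell(e)}$ along every route equals $\zeta$.

The folding is found by merging classes until the three rules hold. The set $G(\Gamma)$ is a closed subgroup of $\mathbb T$, so it is finite or equal to $\mathbb T$.

*Weights* on $\Gamma$ are numbers $w_e\ge0$ with $\sum_{e^+=v}w_e=1$ for every $v\ne\mathrm{in}$. The weight of a route is the product of the weights of its edges. These route weights sum to one. The *flow* $\phi_e$ is the total weight of the routes through $e$. At every vertex other than $\mathrm{in}$ and $\mathrm{out}$, the entering and leaving flows are equal.

**Lemma 2.3.** *If real numbers $b_v,c_e$ satisfy $b_v\le\sum_{e^+=v}w_e(b_{e^-}+c_e)$ for all $v\ne\mathrm{in}$, then $b_{\mathrm{out}}\le b_{\mathrm{in}}+\sum_e\phi_ec_e$.*

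*Proof.* Substitute repeatedly, starting at $\mathrm{out}$. This bounds $b_{\mathrm{out}}$ by the weighted mean, over all routes $P$, of $b_{\mathrm{in}}+\sum_{e\in P}c_e$. □

## 3. Main results

Fix a diagram $\Gamma$, a vertex $v_0$, weights $w_e(n)$ with flows $\phi_e(n)$, and coefficients $\alpha_n\in[0,1)$ satisfying (H1). Let $T_1,\dots,T_N:C\to C$ be nonexpansive, with $\Omega=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Put $T_0=\mathrm{Id}$ and $T_e=T_{\ell(e)}$. We study the scheme

$$\begin{cases}z_{\mathrm{in}}(n)=x_n,\\ z_v(n)=\sum_{e^+=v}w_e(n)\,T_ez_{e^-}(n),\qquad v\ne\mathrm{in},\\ x_{n+1}=\alpha_nf(z_{v_0}(n))+(1-\alpha_n)z_{\mathrm{out}}(n).\end{cases}\tag{3.1}$$

The first two lines define a mapping $W_n:C\to C$ with $z_{\mathrm{out}}(n)=W_nx_n$. The scheme is *universally convergent* if $x_n$ converges strongly to the fixed point of $P_\Omega f$ for all such $H,C,T_i,f$ and all $x_0\in C$.

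Call an edge *strong* if $\alpha_{n+t}=o(\phi_e(n))$ for every $t\in\mathbb Z$, and *weak* if $\phi_e(n)=O(\alpha_n)$. We assume throughout that

- (S) every edge is strong or weak.

This holds, for example, if the weights are bounded away from zero. It also holds if $\alpha_n$ and all the weights are comparable with powers of $n$.

The total flow is one and is conserved. So strong edges exist, and each lies on a route of strong edges. They therefore form a diagram $\Gamma^*$. Put $G=G(\Gamma^*)$. The nonresonance condition is

$$\lim_{I\to\infty}\sum_{k\in I}\alpha_k\zeta^k=0\qquad\text{for every }\zeta\in G\setminus\{1\}.\tag{R}$$

No uniformity in $\zeta$ is required. When $G=\mathbb T$ we also use one of the following conditions.

- (A) There are a sequence $\{a_n\}$ and a constant $c$ with $\alpha_n\le a_n\le c\alpha_n$ and $\lim_{I\to\infty}\sum_{k\in I}|a_{k+1}-a_k|=0$.
- (B) The sums $\sum_{k\in I}\sum_e|w_e(k+1)-w_e(k)|$ are bounded over all windows.

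Condition (A) holds whenever $\{\alpha_n\}$ is comparable with a monotone sequence, and it does not restrict the weights. Condition (B) holds for weights of bounded variation, whatever the $\alpha_n$ are.

For any family $y=(y_v)$ of points of $C$, put $\delta_e(y)=\|y_{e^+}-T_ey_{e^-}\|$.

**Lemma 3.1.** *Each $W_n$ is nonexpansive. Let $z=(z_v)$ be computed from $x\in C$ at step $n$, and let $p\in\Omega$. Then $\|z_v-p\|\le\|x-p\|$ for all $v$. Moreover, there are constants $\kappa>0$ and $K_n$ such that*

$$\|W_nx-p\|^2\le\|x-p\|^2-\kappa\sum_e\phi_e(n)\delta_e(z)^2,\tag{3.2}$$

*and, for every family $y$,*

$$\|W_nx-y_{\mathrm{out}}\|\le\|x-y_{\mathrm{in}}\|+K_n\sum_{e\text{ strong}}\delta_e(y)+\sum_{e\text{ weak}}\phi_e(n)\delta_e(y).\tag{3.3}$$

*Proof.* The first two assertions follow by induction along the diagram. For $v\ne\mathrm{in}$ we have

$$\|z_v-p\|^2=\sum_{e^+=v}w_e(n)\big(\|T_ez_{e^-}-p\|^2-\delta_e(z)^2\big)\le\sum_{e^+=v}w_e(n)\big(\|z_{e^-}-p\|^2-\delta_e(z)^2\big)$$

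and

$$\|z_v-y_v\|\le\sum_{e^+=v}w_e(n)\big(\|z_{e^-}-y_{e^-}\|+\delta_e(y)\big).$$

Lemma 2.3 gives (3.2) and (3.3) with $\kappa=K_n=1$. Other constants will occur in Section 4. □

**Lemma 3.2.** *Suppose that $\Gamma^*$ is incomplete or that (R) fails. Then $x_n\not\to P_\Omega u$ for some data with constant $f\equiv u$ and $C=H$, where $\dim H$ is at most the number of vertices of $\Gamma$.*

*Proof.* First let $\Gamma^*$ be incomplete. We construct mappings $T_i$ and points $b_v$, indexed by the vertices of $\Gamma^*$, such that

$$b_{\mathrm{in}}=b_{\mathrm{out}}=:u\notin\Omega,\qquad T_eb_{e^-}=b_{e^+}\quad\text{for every strong }e.\tag{3.4}$$

If a label $i\geq1$ is missing from $\Gamma^*$, take $H=\mathbb R$, $T_i=0$, all other mappings equal to $\mathrm{Id}$, and $b_v=1$.

Otherwise the folding has at least two classes. Let $H$ have an orthonormal basis indexed by the classes, and let $b_v$ be the basis vector of the class of $v$. For $i\ge1$, set $T_i0=0$, and set $T_ib_{e^-}=b_{e^+}$ for each strong edge with label $i$. This is well defined by rule 3 and is nonexpansive, so it extends to $H$. Some strong edge leaves the class of $\mathrm{in}$, and its label is nonzero by rule 2. Thus $u\notin\Omega$, while $0\in\Omega$, and (3.4) holds.

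In either case, take $f\equiv u$ and translate so that $P_\Omega u=0$. The norms $\|b_v\|$ do not increase along a strong route and agree at its ends. Hence they all equal $\|u\|>0$. For a strong edge $e$ and $0<s<1$, the point $T_e(sb_{e^-})$ lies within $s\|u\|$ of $0$ and within $(1-s)\|u\|$ of $b_{e^+}$. So it equals $sb_{e^+}$.

Apply (3.3) with $y_v=sb_v$ on $\Gamma^*$ and $y_v=0$ elsewhere. For large $n$ we get

$$\|W_nx_n-su\|\le\|x_n-su\|+Ks\alpha_n,$$

where $K$ is independent of $s$. Fix $s$ with $Ks<\|u\|$, and suppose that $x_n\to0$. Then $W_nx_n\to0$. Since $x_{n+1}=W_nx_n+\alpha_n(u-W_nx_n)$ and the norm is continuously differentiable near $-su$,

$$\|x_{n+1}-su\|\le\|x_n-su\|-\alpha_n\big(\|u\|-Ks+o(1)\big).$$

This contradicts $\sum\alpha_n=\infty$.

Now let $\zeta\in G\setminus\{1\}$, with $\omega_i$ as in Definition 2.2. On $H=\mathbb C$ take $T_ix=\omega_ix$ and $f\equiv1$. Some $\omega_i\neq1$, so $\Omega=\{0\}$. Routes containing a weak edge have total weight $O(\alpha_n)$, so $W_n$ is multiplication by $\zeta+O(\alpha_n)$. Hence $\xi_n=\zeta^{-n}x_n$ satisfies

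$$\xi_{n+1}-\xi_n=\alpha_n\zeta^{-n-1}+O(\alpha_n|\xi_n|).$$

If $x_n\to0$, summing over a window and taking conjugates gives the limit in (R) for this $\zeta$. □

In Lemmas 3.3–3.6 we assume that $\Gamma^*$ is complete, that (R) holds, and that $G$ is finite or (A) or (B) holds. We also take $f\equiv u$.

After a translation and a change of scale, $P_\Omega u=0$ and $\|u\|,\|x_0\|\le1$. Then all $z_v(n)$ lie in the unit ball, and

$$\|x_{n+1}-W_nx_n\|\le2\alpha_n.\tag{3.5}$$

Discarding finitely many steps, we may assume that $\sum_{e\text{ weak}}\phi_e(n)\le K\alpha_n$ for all $n$.

**Lemma 3.3.** *We have $\|x_{n+1}\|^2\simeq\|x_n\|^2$. There are integers $k_1,\dots,k_N$ and $d\ge0$ such that*

$$T_ix_n\simeq x_{n+k_i},\qquad x_{n+d}\simeq x_n,\qquad\{\zeta\in\mathbb T:\zeta^d=1\}\subset G.$$

*In particular, $d\ge1$ if $G$ is finite.*

*Proof.* Put $D_n=\|x_n\|^2-\|W_nx_n\|^2\ge0$. By (3.5), $D_n$ differs from $\|x_n\|^2-\|x_{n+1}\|^2$ by at most $4\alpha_n$. So $\sum_{k\in I}D_k\le5$ for every window, and the first assertion follows.

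For a strong edge $e$ and $t\in\mathbb Z$, inequality (3.2) gives

$$\sum_{k\in I}\alpha_k\,\delta_e(z(k+t))^2\le o(1)\sum_{k\in I}D_{k+t}\to0\qquad(I\to\infty).$$

By the Cauchy–Schwarz inequality and (3.5),

$$z_{e^+}(n)\simeq T_ez_{e^-}(n)\quad(e\text{ strong}),\qquad z_{\mathrm{out}}(n)\simeq x_{n+1}.\tag{3.6}$$

Call two vertices $v,v'$ of $\Gamma^*$ related if $z_v(n)\simeq z_{v'}(n+t)$ for some integer $t$. This is an equivalence relation, and by (3.6) it obeys the three folding rules. Completeness therefore gives integers $t_v$ with $z_v(n)\simeq x_{n+t_v}$. We may take $t_{\mathrm{in}}=0$ and $t_{\mathrm{out}}=1$.

The integers $t$ with $x_{n+t}\simeq x_n$ form a group $d\mathbb Z$. For a strong edge, (3.6) gives $T_ex_n\simeq x_{n+t_{e^+}-t_{e^-}}$. Every label $i\ge1$ occurs in $\Gamma^*$, so the $k_i$ exist. With $k_0=0$, we have

$$t_{e^+}-t_{e^-}-k_{\ell(e)}\in d\mathbb Z\qquad(e\text{ strong}).$$

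If $\zeta^d=1$, the numbers $\omega_i=\zeta^{k_i}$ thus have product $\zeta$ along every strong route. □

**Lemma 3.4.** *For every integer $r\ge0$, $\langle x_{n+r+1},x_{n+1}\rangle\simeq\langle x_{n+r},x_n\rangle$.*

*Proof.* Put $\Delta_n=\|x_{n+r}-x_n\|\le2$ and $b_n=\Delta_{n+1}-\Delta_n$. By polarization and Lemma 3.3, it suffices to show that $b_n$ is negligible.

Let $S$ be the composition of the mappings along one strong route. Then $S$ is nonexpansive, and $x_{n+1}\simeq Sx_n$ by (3.6). Hence the positive part $b_n^+$ is negligible. We use the identity $|b_n|=2b_n^+-b_n$ in each of the three cases.

If $G$ is finite, then $d\ge1$, and

$$\sum_{t=0}^{d-1}|b_{n+t}|=2\sum_{t=0}^{d-1}b_{n+t}^+-(\Delta_{n+d}-\Delta_n)$$

is negligible.

If (A) holds, then

$$\sum_{k\in I}\alpha_k|b_{k+t}|\le2c\sum_{k\in I}\alpha_kb^+_{k+t}-\sum_{k\in I}a_k(\Delta_{k+t+1}-\Delta_{k+t}).$$

The first sum on the right tends to zero as $I\to\infty$. So does the second, by summation by parts.

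If (B) holds, put $\tau_n=\sum_e|w_e(n+1)-w_e(n)|$. Apply Lemma 2.3 to the distances between the points computed from the same $x$ at steps $n$ and $n+1$. This gives $\|W_{n+1}x-W_nx\|\le\tau_n$ for $x\in C$ with $\|x\|\le1$. Therefore

$$b_n^+\le2\alpha_n+2\alpha_{n+r}+\tau_n+\dots+\tau_{n+r-1}.$$

The window sums of $b_n^+$ are thus bounded, and those of $b_n$ telescope. So the window sums of $|b_n|$ are bounded, and $b_n$ is negligible. □

Now let $I_j\to\infty$ be windows with $\inf_j\alpha(I_j)>0$, and write

$$\mathbb E_j[b_k]=\frac1{\alpha(I_j)}\sum_{k\in I_j}\alpha_kb_k.$$

These means tend to zero on negligible sequences. Passing to a diagonal subsequence, we may assume that for all $s,t\in\mathbb Z$,

$$\mathbb E_j[x_{k+t}]\rightharpoonup m_t\in C,\qquad\mathbb E_j[\langle x_{k+s},x_{k+t}\rangle]\to\gamma(s,t).\tag{3.7}$$

**Lemma 3.5.** *There are a finite positive measure $\sigma$ on $G$, a vector $\bar m$ in the unit ball and a constant $L$ with the following properties. For all finitely supported real $(c_t)$,*

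$$\Big\|\sum_tc_t(m_t-\bar m)\Big\|^2\le\int_{G\setminus\{1\}}\Big|\sum_tc_t\zeta^t\Big|^2d\sigma.\tag{3.8}$$

*The affine functions $\Phi_n(y)=\|x_n\|^2-2\langle x_n,y\rangle-L\sum_{l<n}\alpha_l$ satisfy*

$$\Phi_{n+1}(m_{t+1})\le\Phi_n(m_t),\qquad\Phi_{n+1}(\bar m)\le\Phi_n(\bar m)\qquad(n\ge0,\ t\in\mathbb Z).\tag{3.9}$$

*Proof.* The kernel $\gamma$ is positive semidefinite, and by Lemma 3.4 it depends only on $s-t$. Thus $\gamma(s,t)=\int\zeta^{s-t}d\sigma$ for some $\sigma$. Since $x_{n+d}\simeq x_n$, we have $\int|\zeta^d-1|^2d\sigma=0$. By Lemma 3.3, $\sigma$ is carried by $G$.

Convexity and weak lower semicontinuity of the squared norm give

$$\Big\|\sum_tc_tm_t\Big\|^2\le\lim_j\mathbb E_j\Big[\Big\|\sum_tc_tx_{k+t}\Big\|^2\Big]=\int\Big|\sum_tc_t\zeta^t\Big|^2d\sigma.\tag{3.10}$$

As $q\to\infty$, the functions $q^{-1}\sum_{t=0}^{q-1}\zeta^t$ converge in $L^2(\sigma)$ to the indicator of $\{1\}$. By (3.10), the means $\bar m_q=q^{-1}\sum_{t=0}^{q-1}m_t$ converge in norm to some $\bar m$. Apply (3.10) to $\sum_tc_t(m_t-\bar m_q)$ and let $q\to\infty$. This proves (3.8).

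Next fix $n$ and $t$, and apply (3.3) with $x=x_n$ and $y=z(k+t)$. Together with (3.5), this gives

$$\|x_{n+1}-x_{k+t+1}\|\le\|x_n-x_{k+t}\|+(2K+2)\alpha_n+b_k,$$

where

$$b_k=2\alpha_{k+t}+K_n\sum_{e\text{ strong}}\delta_e(z(k+t))$$

is negligible as a sequence in $k$. Both distances are at most 2. So, with $L=8K+8$,

$$\|x_{n+1}-x_{k+t+1}\|^2\le\|x_n-x_{k+t}\|^2+L\alpha_n+4b_k.$$

Take $\mathbb E_j$, let $j\to\infty$, and cancel $\gamma(t+1,t+1)=\gamma(t,t)$. This is the first inequality in (3.9). Averaging it over $0\le t<q$ and letting $q\to\infty$ gives the second. □

**Lemma 3.6.** *All the vectors $m_t$ are equal, and their common value belongs to $\Omega$.*

*Proof.* For $a\le n\le b$ and $s\in\mathbb Z$, iteration of (3.9) gives

$$\Phi_b(m_{s+b-n})\le\Phi_n(m_s)\le\Phi_a(m_{s+a-n}).$$

Using the upper bound for $s$ and the lower bound for another integer $s'$, we obtain

$$\begin{aligned}2\langle x_n,m_{s'}-m_s\rangle\le{}&\Phi_a(\bar m)-\Phi_b(\bar m)\\&-2\langle x_a,m_{s+a-n}-\bar m\rangle+2\langle x_b,m_{s'+b-n}-\bar m\rangle.\end{aligned}\tag{3.11}$$

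Define $\eta_j\geq0$ by

$$\eta_j^2=\int_{G\setminus\{1\}}\max_{J\subset I_j}\Big|\sum_{k\in J}\alpha_k\zeta^k\Big|^2d\sigma,$$

where $J$ ranges over subintervals. The integrand is at most one and tends to zero pointwise by (R). Hence $\eta_j\to0$.

Fix $t\in\mathbb Z$ and $\varepsilon>0$. On $I_j+t$, the nonincreasing sequence $\Phi_n(\bar m)$ drops by at most $M=5+L(1+|t|)$. We can therefore partition $I_j$ into at most $M/\varepsilon+1$ intervals $J$ such that the drop on each $J+t$ is at most $\varepsilon$.

For such an interval, take $[a,b]=J+t$ and $n=k+t$ in (3.11). Multiply by $\alpha_k$ and sum over $k\in J$. The vectors $x_a,x_b$ do not depend on $k$ and lie in the unit ball. Also $|\sum\alpha_k\zeta^{-k}|=|\sum\alpha_k\zeta^k|$. So (3.8) yields

$$2\sum_{k\in J}\alpha_k\langle x_{k+t},m_{s'}-m_s\rangle\le\varepsilon\alpha(J)+4\eta_j.$$

Add these inequalities, divide by $\alpha(I_j)$, and let $j\to\infty$. We get $2\langle m_t,m_{s'}-m_s\rangle\le\varepsilon$. Since $\varepsilon,s,s'$ are arbitrary, $\langle m_t,m_{s'}-m_s\rangle=0$. Taking $t=s'$ and $t=s$ shows that $m_s=m_{s'}$. Call this vector $m$.

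By Lemma 3.3, $\|x_{k+k_i}-T_im\|^2\le\|x_k-m\|^2$ up to a negligible term. Taking means and limits gives

$$\gamma(0,0)-2\langle m,T_im\rangle+\|T_im\|^2\le\gamma(0,0)-\|m\|^2.$$

That is, $\|m-T_im\|^2\le0$. Thus $m\in\Omega$. □

**Theorem 3.7.** *Consider the scheme (3.1) under (H1) and (S).*

*(i) If it is universally convergent, then $\Gamma^*$ is complete and (R) holds.*

*(ii) Suppose that $G$ is finite, or that (A) or (B) holds. If $\Gamma^*$ is complete and (R) holds, then the scheme is universally convergent. All the sequences $\{z_v(n)\}$ then converge strongly to the unique $x^*\in\Omega$ satisfying*

$$\langle f(x^*)-x^*,z-x^*\rangle\le0,\qquad\forall z\in\Omega.$$

*Proof.* Part (i) follows from Lemma 3.2.

For (ii), first let $f\equiv u$, normalized as above. We claim that

$$\limsup_{I\to\infty}\sum_{k\in I}\alpha_k\langle u,x_{k+1}\rangle\le0.$$

Otherwise these sums exceed some $\varepsilon>0$ on windows $I_j\to\infty$. Then $\varepsilon\le\alpha(I_j)\le1$, and along a subsequence satisfying (3.7) we get $\langle u,m_1\rangle\ge\varepsilon$. But $m_1\in\Omega$ by Lemma 3.6, and $P_\Omega u=0$, so $\langle u,m_1\rangle\le0$. This proves the claim. Since

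$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle,$$

Lemma 2.1 gives $x_n\to0$.

For general $f$, let $x^*=P_\Omega f(x^*)$. Let $x_n'$ be generated by (3.1) with the constant mapping $f(x^*)$ in place of $f$, so that $x'_n\to x^*$. Since $\|z_{v_0}(n)-x^*\|\le\|x_n-x^*\|$,

$$\|x_{n+1}-x'_{n+1}\|\le\big(1-(1-\rho)\alpha_n\big)\|x_n-x_n'\|+\rho\alpha_n\|x_n'-x^*\|.$$

Hence $\|x_n-x_n'\|$ is bounded, and it tends to zero by Lemma 2.1. Finally, $\|z_v(n)-x^*\|\le\|x_n-x^*\|\to0$ for every $v$. □

**Corollary 3.8.** *Assume (H1) and (S). If $G=\{1\}$, or if (H2) holds, then (3.1) is universally convergent if and only if $\Gamma^*$ is complete. No condition on the variation of the weights is needed.*

*Proof.* For $G=\{1\}$, condition (R) is empty. Under (H2), $\sum_{k\in I}|\alpha_{k+1}-\alpha_k|\to0$ as $I\to\infty$. This gives (A) with $a_n=\alpha_n$, and it gives (R) by summation by parts. □

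**Corollary 3.9.** *For an arbitrary sequence $\{\alpha_n\}\subset[0,1)$, the following are equivalent.*

*(a) The scheme (1.1) is universally convergent.*

*(b) Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ converges strongly to $P_{\mathrm{Fix}(T)}u$ for all $H$, $C$, $u,x_0\in C$ and all nonexpansive $T:C\to C$ with a fixed point.*

*(c) Condition (H1) holds, and $\lim_{I\to\infty}\sum_{k\in I}\alpha_k\zeta^k=0$ for every $\zeta\in\mathbb T\setminus\{1\}$.*

*Proof.* The diagram is a single edge with label 1. It is complete, $G=\mathbb T$, and (B) holds. So (c) implies (a) by Theorem 3.7, and (a) contains (b). Under (b), the choices $T=0$ and $T=\mathrm{Id}$ on $\mathbb R$ give (H1). Lemma 3.2 then gives the rest of (c). □

**Remark 3.10.** In the following examples each summand is drawn as a separate route, and all edges are strong.

(a) Let $W_n=\beta_nT^a+(1-\beta_n)T^b$, with integers $a>b\ge0$. Folding performs Euclid's algorithm, so the diagram is complete exactly when $\gcd(a,b)=1$. In that case $G$ consists of the roots of unity of order dividing $a-b$. Condition (R) then says that the mass of a distant window is shared almost equally among the residue classes modulo $a-b$.

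(b) For $W_n=\sum_{i=1}^N\beta_{n,i}T_i$, the diagram is complete and $G=\mathbb T$.

(c) The diagram of $\beta_nT_2T_1+(1-\beta_n)T_1$ is complete, but that of $\beta_nT_1T_2+(1-\beta_n)T_1$ is not. A counterexample for the latter is $T_1x=|x|$, $T_2x=-x$ on $\mathbb R$.

**Remark 3.11.** The sequences

$$\alpha_n=\frac{3+\cos(n^2)}{4(n+2)},\qquad\alpha_n'=\frac{3+\cos n}{4(n+2)}$$

satisfy (H1) and (A), but not (H2). By Weyl's equidistribution theorem, $\sum_{k\le n}(3+\cos(k^2))\zeta^k=o(n)$ for every $\zeta\ne1$. Summation by parts gives (R). So, under (S), the first sequence works whenever $\Gamma^*$ is complete.

For the second sequence, the limit in (R) fails exactly at $\zeta=\cos1\pm\mathrm i\sin1$. These numbers are not roots of unity. So this sequence works for a complete $\Gamma^*$ exactly when $G$ is finite.

**Remark 3.12.** We do not know whether completeness and (R) suffice when $G=\mathbb T$ and both (A) and (B) fail. Theorem 3.7 also does not cover weights violating (S), negative weights, or steps that use earlier iterates.

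## 4. Applications

To treat (1.2)–(1.4), we must allow mappings that depend on a parameter. Let $T:C\to C$ be nonexpansive with a fixed point. We call nonexpansive mappings $R_n:C\to C$ a *relaxation* of $T$ if there are constants $c,c_n>0$ such that, for all $x\in C$ and $p\in\mathrm{Fix}(T)$,

$$\begin{gathered}c\|x-Tx\|\le\|x-R_nx\|\le c_n\|x-Tx\|,\\ \|R_nx-p\|^2\le\|x-p\|^2-c\|x-R_nx\|^2.\end{gathered}\tag{4.1}$$

**Lemma 4.1.** *Suppose that exactly two edges $e_0,e_1$ enter a vertex $v'$. Suppose that both are strong, start at $v$ and have weight $1/2$, and that their labels are $0$ and $i$. Replace the formula for $z_{v'}(n)$ in (3.1) by $z_{v'}(n)=R_nz_v(n)$, where $\{R_n\}$ is a relaxation of $T_i$. After any number of such replacements, Theorem 3.7(ii) remains valid if $G$ is finite or (A) holds.*

*Proof.* In these two cases, the proof uses the formulas for $z_v(n)$ only through Lemma 3.1. The first two assertions of that lemma remain true.

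By (4.1), $\delta_{e_0}(z)=\|z_v-R_nz_v\|$ and $\delta_{e_1}(z)\le(1+1/c)\delta_{e_0}(z)$. Thus, for some $\kappa\in(0,1]$,

$$\|z_{v'}-p\|^2\le\|z_v-p\|^2-\tfrac\kappa2\big(\delta_{e_0}(z)^2+\delta_{e_1}(z)^2\big).$$

For any family $y$, we also have

$$\|z_{v'}-y_{v'}\|\le\|z_v-y_v\|+c_n\big(\delta_{e_0}(y)+\delta_{e_1}(y)\big)+\delta_{e_0}(y).$$

Lemma 2.3 now gives (3.2) and (3.3). □

Let $F,h$ satisfy the hypotheses of [5, Lemma 2.3]. We need only the following consequences, recorded in [5, Lemmas 2.3 and 2.4]. The resolvents $J_r$ are firmly nonexpansive, take values in $C$, have fixed point set $\mathrm{EP}(F,h)$, and satisfy

$$\|J_rx-J_sx\|\le|1-s/r|\,\|x-J_rx\|\qquad(r,s>0).\tag{4.2}$$

Hence $\|x-J_sx\|\le(2+s/r)\|x-J_rx\|$. So $\{J_{r_n}\}$ is a relaxation of $J_1$ whenever $\inf r_n>0$.

Let $A$ satisfy $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y\in C$. The identity

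$$Q_rx=P_C\big(Q_rx+\tfrac sr(x-rAx-Q_rx)\big)$$

shows that the mappings $Q_r$ also satisfy (4.2). For $0<\lambda<2\nu$, the mapping $Q_\lambda$ is nonexpansive with fixed point set $\mathrm{VI}(C,A)$. For $p$ in this set and $y=Q_\lambda x$, the projection inequality gives

$$\begin{aligned}\|y-p\|^2&\le\|x-p\|^2-\|x-y\|^2-2\lambda\langle Ax-Ap,y-p\rangle\\&\le\|x-p\|^2-\Big(1-\frac\lambda{2\nu}\Big)\|x-y\|^2.\end{aligned}$$

So $\{Q_{\lambda_n}\}$ is a relaxation of $Q_\nu$ whenever $\lambda_n$ stays in a compact subset of $(0,2\nu)$.

**Theorem 4.2.** *Let $F,h$ and $\Omega\ne\emptyset$ be as in Theorem 1.2. Assume (H1), that $\inf r_n>0$, and that $\lambda_n$ stays in a compact subset of $(0,2\nu)$. Let $\beta_n,\beta_{n,i}\in(0,1)$ be bounded away from 1, and suppose that*

$$\alpha_{n+t}=o\big(\min\{\beta_n,\beta_{n,1},\dots,\beta_{n,N}\}\big)\qquad\text{for every }t\in\mathbb Z.\tag{4.3}$$

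*Then the sequences $x_n,y_n,u_n$ defined by (1.2) and (1.4) converge strongly to the fixed point of $P_\Omega f$.*

*Proof.* Regard the passage from $y_{n-1}$ to $y_n$ as one step, with mappings $T,S_1,\dots,S_N,J_1,Q_\nu$. Its vertices, from $\mathrm{in}$ to $\mathrm{out}$, are

$$y_{n-1},\quad Q_{\lambda_{n-1}}y_{n-1},\quad x_n,\quad u_n,\quad y_{n,1},\dots,y_{n,N},\quad Q_{\lambda_n}y_{n,N},\quad TQ_{\lambda_n}y_{n,N}.$$

Draw the three relaxations as in Lemma 4.1. Every flow is at least a fixed positive multiple of $\min\{\beta_{n-1},\beta_{n,1},\dots,\beta_{n,N}\}$. By (4.3), all edges are strong.

Every label occurs, and every vertex except $\mathrm{out}$ is joined to $\mathrm{in}$ by edges with label 0. So the diagram is complete.

In Definition 2.2, the parallel edges force $\omega_{Q_\nu}=1$. The two branches leading to $x_n$ then force $\omega_T=1$. One route consists of edges with label 0 followed by a single $T$-edge, so $G=\{1\}$. Lemma 4.1 applies. □

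**Theorem 4.3.** *Assume (H1), (A) and $\inf r_n>0$. Let $\beta_{n,i}\in(0,1)$ be bounded away from 1, with $\alpha_{n+t}=o(\beta_{n,i})$ for all $i$ and $t$. Consider all data for (1.2)–(1.3) with $F,h$ as above and*

$$\Omega=\mathrm{Fix}(T)\cap\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{EP}(F,h)\ne\emptyset.$$

*The scheme converges strongly to the fixed point of $P_\Omega f$ for all such data if and only if (R) holds with $G=\mathbb T$.*

*Proof.* As in the preceding proof, all edges are strong and the diagram is complete. Every route contains exactly one $T$-edge, so $G=\mathbb T$. Sufficiency follows from Lemma 4.1. For necessity, take $F=h=0$ and $S_i=\mathrm{Id}$, and apply Corollary 3.9. □

**Remark 4.4.** Theorem 4.2 contains Theorem 1.2, since (4.3) is automatic for weights bounded away from zero. It also contains [5, Theorem 3.13], whose assumptions give $\alpha_{n-1}/\alpha_n\to1$ and $\alpha_n/\beta_{n,i}\to0$ for every $i$. Thus, under (4.3), none of (H2)–(H8) is needed for the scheme of [5]. Theorem 4.3 and Remark 3.11 show that without the last line of (1.4), a condition on the oscillation of $\{\alpha_n\}$ is unavoidable.
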